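# Sharp Buffer Requirements for Bandit-Based Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its leading constant, how much buffer a transmitter needs while it learns a rate from ACK/NACK feedback. The model is that of Wijewardena, Asgari and Neely. Arrivals are i.i.d. with mean $\lambda$, capacities are i.i.d. with an unknown law, and some rate in $[0,1]$ has throughput at least $\lambda+\varepsilon$. Let $\Psi(\lambda)=\lambda^2(1-\lambda+\lambda\log\lambda)$. Consider the least level that a policy can keep the backlog below, with probability $1-\delta$, in each slot and in every such environment. For fixed $\lambda\in(0,1)$ and $\varepsilon,\delta\to0$, we prove that this level is
$$\Big(\frac89+o(1)\Big)\frac{\Psi(\lambda)}{\varepsilon^2}\log\frac1\delta$$
when the policy knows $\lambda$ and $\varepsilon$. Policies that know neither, but see their own arrivals, come arbitrarily close to the same constant when $\delta$ is smaller than every power of $\varepsilon$. Their expected backlog is $O(\log(1/\varepsilon)/\varepsilon^2)$. With $\lambda$ and $\varepsilon$ known, we also show that the minimax time-average backlog is asymptotically between $0.325$ and $1$ times $\Psi(\lambda)/\varepsilon^2$.

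## I. Introduction

A transmitter that does not know its channel must try rates in order to learn them, and data accumulate while it does so. Wijewardena, Asgari and Neely [1] studied this cost for a continuum of rates with one bit of feedback per slot. For slack $\varepsilon$, they showed that the worst-case time-average backlog is at least $6\times10^{-7}/\varepsilon^2$. They achieved $O(\log(1/\varepsilon)/\varepsilon^2)$ when $\varepsilon$ is known and $O(\log^{3.5}(1/\varepsilon)/\varepsilon^3)$ when it is not. They conjectured that ignorance of $\varepsilon$ costs only logarithmic factors.

We ask how far such bounds can be pushed, including the constant and the dependence on the load. The question has an exact answer for the quantiles of the backlog, which are the quantities used to size a buffer.

The hard channels have throughput $\lambda-\varepsilon/2$ over a long range of rates, with one narrow peak at a random position. Matching the resulting converse is the main difficulty. The policy faces an arbitrary channel, and it may know neither the position nor the height of the peak. Our policies bet against all candidate peaks at once. A water-filling inequality (Lemma 2) shows that, however the candidates are weighted, some rate converts backlog into evidence as efficiently as the converse permits.

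**Contributions:**

1. We find the asymptotic minimax buffer requirement for every fixed load, with $\lambda$ and $\varepsilon$ known (Theorem 1).
2. For each accuracy $\eta$, we give a policy that knows neither $\lambda$ nor $\varepsilon$. For all $\varepsilon\le\eta^3$, its backlog tail decays with exponent at least $9\varepsilon^2/(8(\Psi(\lambda)+11\eta))$. Thus knowing $\varepsilon$ does not improve even the leading constant of the exponent. The bound conjectured in [1] follows for policies that see their arrivals (Theorem 2).
3. At the load $\lambda=1/2$ used in [1], we raise the time-average converse to $0.0124/\varepsilon^2$ for small $\varepsilon$. We also show that it cannot be raised above $0.0384/\varepsilon^2$ (Theorems 3 and 4).
4. We show that a policy that ignores its arrivals and stabilizes every feasible load has tail exponent zero in some environments (Proposition 1). This applies to the phased algorithm of [1].

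### A. Related Work

Queueing bandits with finitely many servers were studied in [2]–[4], and the worst time average over all horizons is the criterion of [4]. Yang, Srikant and Ying [5] prove exponential backlog tails for a learning version of MaxWeight. Lee and Kim [6] start a fresh adversarial learner within busy periods. We use a similar restart, which goes back to [3].

The feedback model is that of posted pricing [7]. For Lipschitz bandits with a known target, Feng, Ma and Zhu [8] obtain nearly matching orders for the cumulative shortfall and also study its tail. Minimax error exponents for finitely many arms are characterized through optimization problems in [9]. We know of no earlier sharp constant for the present model. Table I compares our results with [1].

**Table I.** Worst-case bounds for fixed $\lambda$ and small $\varepsilon$, with $\Psi=\Psi(\lambda)$ and factors $1+o(1)$ omitted.

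| Quantity | [1] | This paper |
|---|---|---|
| Buffer for overflow probability $\delta\to0$ | – | $\frac89\Psi\varepsilon^{-2}\log\frac1\delta$ ($\lambda,\varepsilon$ known) |
| Time average, lower bound | $6\times10^{-7}\varepsilon^{-2}$ ($\lambda=\frac12$) | $0.325\,\Psi\varepsilon^{-2}$ |
| Time average, $\varepsilon$ known | $1767\,\varepsilon^{-2}\log\frac1\varepsilon$ | $\Psi\varepsilon^{-2}$ ($\lambda$ also known) |
| Time average, $\varepsilon$ unknown | $O(\varepsilon^{-3}\log^{3.5}\frac1\varepsilon)$ | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ (arrivals seen) |

Several of our tools are borrowed. We measure evidence by test supermartingales [10] and balance it in the manner of Blackwell approachability [11]. The separate decreasing learning rates follow [12]. The converse uses the channel shape of [1] and the change of measure described in [13]. The last policy in Section V is a stay-with-the-winner rule of the kind used for infinitely many arms [14].

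### B. Notation

Logarithms are natural, $[x]_+=\max\{x,0\}$, and $d(q\|p)$ is the Bernoulli relative entropy. We use two standard facts throughout.

- *Hoeffding's lemma:* if $X\in[0,1]$, then $\log\mathbb E e^{b(X-\mathbb EX)}\le b^2/8$.
- *Ville's inequality:* a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

## II. System Model

In slot $t$ the transmitter picks a rate $V(t)\in[0,1]$ and learns whether $V(t)\le C(t)$. The service is $S(t)=V(t)\mathbf 1\{V(t)\le C(t)\}$, and the backlog satisfies
$$Q(1)=0,\qquad Q(t+1)=[Q(t)+A(t)-S(t)]_+ .$$
A policy may use past feedback, the arrivals so far, and private randomness, as in the converse of [1]. Let $\mathcal E(\lambda,\varepsilon)$ be the set of environments that satisfy the following assumptions.

**A1.** The arrivals $A(t)$ and capacities $C(t)$ are independent i.i.d. sequences in $[0,1]$, and $\mathbb EA(t)=\lambda$.

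**A2.** The throughput $g(r)=r\,\mathbb P\{C(1)\ge r\}$ satisfies $g(r^*)\ge\lambda+\varepsilon$ for some $r^*\in[0,1]$.

We use three performance measures.

- The *buffer requirement* $B(\lambda,\varepsilon,\delta)$ is the infimum of those $x$ for which some policy has $\mathbb P\{Q(t)>x\}\le\delta$ for all $t$ and all environments in $\mathcal E(\lambda,\varepsilon)$.
- The *minimax time average* is $G(\lambda,\varepsilon)=\inf_{\text{policy}}\sup_{\mathcal E(\lambda,\varepsilon)}\sup_H\frac1H\sum_{t=1}^H\mathbb EQ(t)$.
- The *overflow exponent* of a policy in an environment is $\liminf_{x\to\infty}-\frac1x\log\sup_t\mathbb P\{Q(t)>x\}$.

Define
$$\Psi(\lambda)=\lambda^2\int_\lambda^1\Big(1-\frac\lambda r\Big)dr=\lambda^2(1-\lambda+\lambda\log\lambda).$$
Then $0\le\Psi(\lambda)\le\lambda^2(1-\lambda)\le4/27$, and $|\Psi'(\lambda)|=|2\lambda(1-\lambda)+3\lambda^2\log\lambda|\le1$.

**Theorem 1.** *Fix $\lambda\in(0,1)$.*

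1. *As $\varepsilon$ and $\delta$ tend to $0$ in any manner, $B(\lambda,\varepsilon,\delta)=(\frac89+o(1))\,\Psi(\lambda)\,\varepsilon^{-2}\log(1/\delta)$.*
2. *As $\varepsilon\to0$, $(0.325-o(1))\Psi(\lambda)\le\varepsilon^2G(\lambda,\varepsilon)\le(1+o(1))\Psi(\lambda)$.*

The lower bounds are in Theorem 3. The upper bounds follow from Theorem 4 and Markov's inequality.

Two lemmas underlie the upper bounds. The first introduces a coordinate in which a peak of $g$ cannot fall off to the left with slope greater than one. Fix a target $\alpha\in(0,1)$ and an accuracy $\eta\in(0,1/20]$. Set
$$\phi(r)=\int_0^r\min\Big\{1,\frac{\alpha+\eta^2}{s}\Big\}ds,\qquad U=\phi(1),\qquad v(\phi(r))=\alpha[r-\alpha]_++7\eta, \tag{1}$$
and let $v(u)=v(U)$ for $u>U$. Then $\alpha\le U\le1$, and $v$ is nondecreasing with values in $[7\eta,1]$. Apart from the margin $7\eta$, $v$ is the variance of the service at a rate whose throughput is $\alpha$.

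**Lemma 1.**

1. *$\int_0^{U+4\eta^2}v\le\Psi(\alpha)+8\eta$.*
2. *Suppose $g(\theta)\ge\alpha+\ell$ with $0<\ell\le\eta^2$. Let $r\le\theta$ and $y=\ell-\phi(\theta)+\phi(r)$. Then $g(r)\ge\alpha+y$. If also $y\ge-3\eta^2$ and $0\le a\le\eta$, the service $S$ at rate $r$ satisfies*
$$\log\mathbb Ee^{-aS}\le-a(\alpha+y)+\tfrac{a^2}2\big(v(\phi(r))-6\eta\big).$$

*Proof.* See Appendix A. ∎

The second lemma is the source of the constant $8/9$. Each interval in it stands for the rates that would be stabilizing if one candidate peak were present.

**Lemma 2 (water filling).** *Let $U,\ell>0$, and let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing. Consider finitely many intervals $[\beta_h,u_h]$ with $u_h\in[0,U]$, lengths $\ell_h\in(0,\ell]$, and weights $\pi_h>0$. Suppose that*
$$\sum_h\pi_h\ell_h^2>\frac89\int_0^{U+4\ell}\omega .$$
*Then there are $u\in[0,U]$ and $w_h\in[0,4\ell]$, with $w_h=0$ unless $\beta_h-3\ell\le u\le u_h$, such that*
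$$\sum_h\pi_hw_h=\omega(u),\qquad\sum_h\pi_hw_h\Big(u-\beta_h-\frac{w_h}2\Big)\ge0. \tag{2}$$

*Proof.* Order the intervals so that $u_1\ge u_2\ge\cdots$, and define
$$F_k(x)=\sum_{h\le k}\pi_h[x-\beta_h]_+,\qquad q_k(x)=\min\Big\{1,\sqrt{F_k(x)/\omega(u_k)}\Big\},$$
$$I_k=\int_0^{3\ell}\big(1-q_k(\beta_k+s)\big)\,s\,ds .$$

*Step 1: choosing $u$.* Fix $x\in[-\ell,U+3\ell]$ and put $\bar\omega=\omega(x+\ell)$. If $\beta_k\le x$, then $\omega(u_k)\le\bar\omega$. Since $[1-\sqrt{F/\bar\omega}\,]_+$ is nonincreasing in $F$,
$$\sum_k\pi_k(1-q_k(x))[x-\beta_k]_+\le\sum_k\Big[1-\sqrt{F_k(x)/\bar\omega}\Big]_+\big(F_k(x)-F_{k-1}(x)\big)\le\int_0^{\bar\omega}\Big(1-\sqrt{F/\bar\omega}\Big)dF=\frac{\bar\omega}3 .$$
Integrating over $x$ gives $\sum_k\pi_kI_k\le\frac13\int_0^{U+4\ell}\omega$. Hence some index $k$ satisfies
$$I_k<\tfrac38\ell_k^2. \tag{3}$$
Take the first such $k$ and set $u=u_k$.

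*Step 2: choosing the level.* The function $F_k$ is convex. It vanishes at $\beta_k-\ell$, because $\beta_h\ge u_k-\ell$ for $h\le k$. Suppose that $F_k(\beta_k+3\ell)\le\omega(u)$. Then for $0\le s\le3\ell$,
$$1-q_k(\beta_k+s)\ge\tfrac12\big(1-q_k(\beta_k+s)^2\big)\ge\frac{3\ell-s}{8\ell}.$$
This gives $I_k\ge\frac9{16}\ell^2$, contradicting (3). So there is $z<\beta_k+3\ell$ with $F_k(z)=\omega(u)$.

Set $w_h=[z-\beta_h]_+$ for $h\le k$, and $w_h=0$ otherwise. These numbers have the stated range and support, and they satisfy the equality in (2).

*Step 3: the inequality in (2).* Its left side equals $\omega(u)(u-z)+\int_{-\infty}^zF_k$. This is nonnegative if $z\le\beta_k$. Otherwise it is at least
$$\omega(u)\Big(\ell_k-\int_{\beta_k}^z(1-q_k^2)\Big).$$
For $q\in[0,1]$ and $t\ge0$,
$$1-q^2\le2t(1-q)+[1-t]_+^2 .$$
Indeed, the difference of the two sides is $(t-q)^2$ when $t\le1$, and $1+q\le2t$ when $t>1$. Apply this at $\beta_k+s$ with $t=2s/(3\ell_k)$ and integrate. By (3),
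$$\int_{\beta_k}^z(1-q_k^2)\le\frac{4I_k}{3\ell_k}+\frac{\ell_k}2<\ell_k .\qquad∎$$

**Organization.** Section III gives the policy for unknown parameters, and Section IV proves the lower bounds. Section V gives sharper upper bounds when $\lambda$ and $\varepsilon$ are known.

## III. Unknown $\varepsilon$

The algorithm has a single parameter $\eta\in(0,1/20]$ and does not know $\lambda$. A *hypothesis* is a triple $h=(\lambda_h,\varepsilon_h,\theta_h)$ of positive numbers with $\varepsilon_h\le\eta^3$ and $\lambda_h+\varepsilon_h\le\theta_h\le1$. It asserts that the load is below $\lambda_h$ and that $g(\theta_h)\ge\lambda_h+\varepsilon_h$. Its target exponent is
$$\gamma_h=\frac{9\varepsilon_h^2}{8(\Psi(\lambda_h)+10\eta)}\le\frac{\varepsilon_h^2}\eta\le\eta^2\varepsilon_h. \tag{4}$$

The aim is to collect $\gamma_h$ units of evidence against every $h$ for each unit of backlog. A true hypothesis rarely accumulates much evidence, so a large backlog is then rare. The next lemma supplies a rate, stakes $a_h$ on the service, and stakes $b_h$ on the arrivals.

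**Lemma 3.** *Let $\pi$ be a positive probability vector on a finite list of hypotheses, and let $\Gamma=\sum_h\pi_h\gamma_h$. From these data one can construct a rate $r$ and numbers $a_h,b_h,m_h\in[0,1]$ such that:*

1. *$\sum_h\pi_ha_h=\sum_h\pi_hb_h=\Gamma$;*
2. *$\sum_h\pi_ha_hm_h\ge\sum_h\pi_h\,(b_h\lambda_h+b_h^2+3\eta a_h^2)$;*
3. *if $g(\theta_h)\ge\lambda_h+\varepsilon_h$, the service $S$ at rate $r$ satisfies $\mathbb Ee^{a_h(m_h-S)}\le1$.*

*Proof.* Choose $\alpha$ so that $b_h=[\alpha-\lambda_h]_+$ satisfies $\sum_h\pi_hb_h=\Gamma$. Then $0<\alpha<1$, since $\alpha\ge1$ would give $b_h\ge\varepsilon_h>\gamma_h$ for all $h$. Also,
$$\sum_h\pi_h(b_h\lambda_h+b_h^2)=\Gamma\alpha. \tag{5}$$

Let $\ell_h=\min\{\eta^2,[\lambda_h+\varepsilon_h-\alpha]_+\}$. We claim that
$$\ell_h^2+\eta b_h\ge\varepsilon_h^2+\gamma_h|\alpha-\lambda_h|\ge\tfrac89\gamma_h(\Psi(\alpha)+10\eta).$$
The second inequality follows from (4) and $|\Psi'|\le1$. For the first there are three cases.

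- If $\lambda_h\le\alpha$, then $\ell_h^2\ge\varepsilon_h^2-2\varepsilon_hb_h$, and $2\varepsilon_h+\gamma_h\le\eta$.
- If $\lambda_h>\alpha$ and $\ell_h<\eta^2$, then $\ell_h^2\ge\varepsilon_h^2+2\varepsilon_h(\lambda_h-\alpha)$, and $\gamma_h\le\varepsilon_h$.
- If $\ell_h=\eta^2$, then $\ell_h^2\ge\eta^6+\eta^5\ge\varepsilon_h^2+\gamma_h$.

Averaging over $\pi$ gives $\sum_h\pi_h\ell_h^2>\frac89\Gamma(\Psi(\alpha)+8\eta)$.

Use the coordinates (1) for this $\alpha$. By Lemma 1(1), Lemma 2 applies to the hypotheses with $\ell_h>0$, with $u_h=\phi(\theta_h)$, $\ell=\eta^2$ and $\omega=\Gamma v$. Let $u$ and $w_h$ be its output, and set $w_h=0$ for the other hypotheses. Define $r=\phi^{-1}(u)$ and $a_h=w_h/v(u)\le4\eta/7$. Put $m_h=0$ if $w_h=0$, and otherwise
$$m_h=\big[\alpha+u-\beta_h-w_h/2+3\eta a_h\big]_+\le\alpha+\ell_h\le1 .$$
Properties 1 and 2 follow from (2) and (5). Property 3 is trivial if $m_h=0$. Otherwise it is Lemma 1(2) with $y=u-\beta_h$. ∎

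Define the nonincreasing sequence $\kappa_\tau=\min\{1/2,\ 6\sqrt{\log(3\tau)/\tau}\}$.

**Algorithm 1 (parameter $\eta$).** In every slot $t$, do the following.

1. If $Q(t)=0$, empty the list and set $\tau=1$. Otherwise increase $\tau$ by one.
2. Append every hypothesis whose three entries are multiples of $1/\tau$, with score $R_h=0$. Repeated triples count as separate entries. If the list is empty, send at rate $0$ and skip the remaining steps.
3. Set $\eta_h=\min\{\eta,\kappa_\tau/(7\gamma_h)\}$ and $\pi_h\propto\eta_he^{\eta_hR_h}$. Send at the rate given by Lemma 3.
4. Observe $A=A(t)$ and $S=S(t)$. Add $X_h$ to each $R_h$, where
$$Z_h=b_h(A+2\kappa_\tau-\lambda_h)-\frac{b_h^2}8+a_h(m_h-S),\qquad X_h=\gamma_h(A+\kappa_\tau-S)-Z_h .$$

Here $Z_h$ is the new evidence against $h$, and $R_h$ is the amount by which the evidence lags behind its target. The list has at most $\tau^4$ entries. The algorithm is meant to identify the optimal constant and is not tuned for practical use.

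### A. Performance Bounds of the Algorithm

**Theorem 2.** *For each $\eta\in(0,1/20]$ there is a constant $c_\eta$ with the following property. Let $0<\varepsilon\le\eta^3$ and*
$$\gamma=\frac{9\varepsilon^2}{8(\Psi(\lambda)+11\eta)} .$$
*For every $\lambda$ and every environment in $\mathcal E(\lambda,\varepsilon)$, Algorithm 1 satisfies $\sup_t\mathbb Ee^{\gamma Q(t)}\le\varepsilon^{-c_\eta}$.*

An environment with larger slack is covered by taking $\varepsilon=\eta^3$. Since $\gamma\ge\varepsilon^2$, the inequalities of Markov and Jensen give the following.

**Corollary 2.1.** *Under the assumptions of Theorem 2, the overflow exponent is at least $\gamma$. For all $t$ and $\delta\in(0,1)$,*
$$\mathbb P\Big\{Q(t)>\frac{8(\Psi(\lambda)+11\eta)}{9\varepsilon^2}\Big(\log\frac1\delta+c_\eta\log\frac1\varepsilon\Big)\Big\}\le\delta,\qquad\mathbb EQ(t)\le\frac{c_\eta\log(1/\varepsilon)}{\varepsilon^2}.$$

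### B. Proof of Theorem 2

Consider an *uninterrupted run*, which starts at $\tau=1$ and is never reset. Let $Y_\tau$ be the sum of $A-S$ over its first $\tau$ slots.

**Lemma 4.** *On every sample path, after step $\tau$ each listed hypothesis satisfies*
$$R_h\le5\Big(\frac1\eta+\frac{7\gamma_h}{\kappa_\tau}\Big)\log\tau .$$

*Proof.* By Lemma 3(1), the terms in $A$ and $S$ cancel in $\sum_h\pi_hX_h$. Lemma 3(2) then gives
$$\sum_h\pi_hX_h\le-\Gamma\kappa_\tau-\sum_h\pi_h\Big(\frac78b_h^2+3\eta a_h^2\Big).$$
We have $|X_h|\le\frac32\gamma_h+\frac{17}8b_h+a_h$. Therefore $|\eta_hX_h|\le1$ and
$$\eta_hX_h^2\le\eta_h(7\gamma_h^2+14b_h^2+3a_h^2)\le\kappa_\tau\gamma_h+14\eta b_h^2+3\eta a_h^2 .$$
Since $14\eta\le7/8$, we obtain $\sum_h\pi_h(X_h+\eta_hX_h^2)\le0$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now shows that the update in line 4 does not increase $\sum_he^{\eta_hR_h}$. Between updates, a new entry contributes $1$ to this sum. Lowering $\eta_h$ raises an old term by at most $1$. So the sum is at most $\sum_{s\le\tau}s^4\le\tau^5$, and hence $R_h\le5\log\tau/\eta_h$. ∎

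*A true hypothesis.* Let $s_0$ be the first $s$ with $\kappa_s\le\eta\varepsilon/10$, and write $\kappa=\kappa_{s_0}$. Then $s_0=O_\eta(\varepsilon^{-2}\log(1/\varepsilon))$ and $1/s_0\le\kappa$. Round to multiples of $1/s_0$ as follows: $r^*$ down to $\theta_h$, $\lambda+2\kappa$ up to $\lambda_h$, and $\varepsilon-4\kappa$ down to $\varepsilon_h$.

Lowering a rate by $x$ lowers $g$ by at most $x$, so
$$\theta_h\ge g(\theta_h)\ge\lambda+\varepsilon-\kappa\ge\lambda_h+\varepsilon_h .$$
Thus $h$ is a hypothesis, and it is appended at step $s_0$. We have $\varepsilon_h^2\ge(1-\eta)\varepsilon^2$. Since $\Psi(\lambda)+11\eta\le0.7$, we also have
$$\Psi(\lambda_h)+10\eta\le\Psi(\lambda)+10.3\eta\le(1-\eta)(\Psi(\lambda)+11\eta).$$
Hence $\gamma\le\gamma_h\le\varepsilon^2/\eta$.

At every step $\tau\ge s_0$ we have $\lambda+2\kappa_\tau\le\lambda_h$. Hoeffding's lemma, Lemma 3(3) and the independence of $A$ and $C$ give $\mathbb E[e^{Z_h}\mid\text{past}]\le1$.

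*One run.* Let $\tau\ge s_0$, and take sums over steps $s_0,\dots,\tau$. By the definition of the score,
$$\gamma_h\sum(A-S+\kappa_s)=R_h+\sum Z_h .$$
We have $Y_\tau\le s_0+\sum(A-S)$ and $\sum\kappa_s\ge\tau\kappa_\tau-s_0$. The definition of $\kappa_\tau$ gives $35\log\tau/\kappa_\tau\le\frac{35}{36}\tau\kappa_\tau$ and $\tau\kappa_\tau\ge6\sqrt\tau$. Lemma 4 therefore yields
$$\mathbb Ee^{\gamma_hY_\tau}\le e^{2\gamma_hs_0}\,\tau^{5/\eta}\,e^{-\gamma_h\sqrt\tau/6}. \tag{6}$$
This bound also holds for $\tau<s_0$, because $Y_\tau\le\tau$.

*The queue.* Suppose $Q(t)>0$, and let $t-\tau$ be the last earlier slot with an empty queue. Then $Q(t)$ equals $Y_\tau$ for the uninterrupted run started in slot $t-\tau$. Summing (6) over $\tau$ gives
$$\mathbb Ee^{\gamma_hQ(t)}\le1+e^{2\gamma_hs_0}\sum_{\tau\ge1}\tau^{5/\eta}e^{-\gamma_h\sqrt\tau/6}.$$
The series is $O_\eta(\gamma_h^{-10/\eta-4})$, and $\gamma_hs_0=O_\eta(\log(1/\varepsilon))$. Since $\gamma_h\ge\gamma\ge\varepsilon^2$, the theorem follows. ∎

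## IV. Converse Result

Fix $\lambda\in(0,1)$ and any arrival law with mean $\lambda$. The policy may know this law and $\varepsilon$.

### A. Environment Construction

Let $0<\Delta<\lambda$, $m=\lambda-\Delta$ and $\mu=\lambda+\varepsilon<1$. In Environment $0$,
$$\mathbb P\{C\ge r\}=\bar F_0(r)=\min\{1,m/r\},\qquad 0<r\le1 .$$
Thus $g\le m<\lambda$. For $p\in(\mu,1)$, Environment $p$ has
$$\bar F_p(r)=\max\big\{\bar F_0(r),\ p\,\mathbf 1\{r\le\mu/p\}\big\}.$$
Its maximum throughput is $g(\mu/p)=\mu$, so it belongs to $\mathcal E(\lambda,\varepsilon)$.

The construction in [1] uses disjoint peaks of this shape with equal weights. We let the peak move continuously, and draw $p$ from the probability density
$$f(p)=\frac{\mu^3}{\Psi(\mu)}\cdot\frac{1-p}{p^2},\qquad\mu<p<1 .$$
This density gives the same bound on the information at every rate.

**Lemma 5.** *For every rate $r$,*
$$\int_\mu^1d\big(\bar F_0(r)\,\|\,\bar F_p(r)\big)f(p)\,dp\le K:=\frac{\mu^3(\varepsilon+\Delta)^3}{6m^3\Psi(\mu)} .$$

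*Proof.* The integrand vanishes if $r\le m$. Otherwise let $q=m/r$. The two probabilities differ only when $q<p\le q\mu/m$, and then
$$d(q\|p)=\int_q^p\frac{s-q}{s(1-s)}\,ds\le\frac{(p-q)^2}{2q(1-p)} .$$
Since $p>q$, the integral in the lemma is at most
$$\frac{\mu^3}{\Psi(\mu)}\int_q^{q\mu/m}\frac{(p-q)^2}{2q^3}\,dp=K.\qquad∎$$

### B. Converse Bound

In Environment $0$ the backlog grows by at least $\Delta$ per slot on average. Imitating that environment therefore costs at most $K/\Delta$ per unit of backlog. To leading order, this ratio is smallest at $\Delta=\varepsilon/2$.

**Theorem 3.** *Fix $\lambda\in(0,1)$.*

1. *Let $0<\varepsilon<\min\{\lambda,1-\lambda\}$. For every policy, some environment in $\mathcal E(\lambda,\varepsilon)$ has overflow exponent at most*
$$\frac{9\varepsilon^2}{8\Psi(\lambda+\varepsilon)}\Big(\frac{\lambda+\varepsilon}{\lambda-\varepsilon/2}\Big)^3 .$$
2. *As $\varepsilon\to0$, $B(\lambda,\varepsilon,\delta)\ge(\frac89-o(1))\Psi(\lambda)\varepsilon^{-2}\log(1/\delta)$, uniformly in $\delta\le1/2$.*
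3. *$\liminf_{\varepsilon\to0}\varepsilon^2G(\lambda,\varepsilon)\ge0.325\,\Psi(\lambda)$.*

*Proof.* See Appendix B. ∎

Algorithm 1 reacts to its arrivals, whereas the algorithms of [1] do not. The next result shows that this difference matters. It is a queueing counterpart of the known conflict between small regret and light regret tails [15].

**Proposition 1.** *Suppose a policy uses only its ACK/NACK feedback and private randomness, and has bounded time-average backlog in every environment with positive slack. Let $\lambda,\varepsilon>0$ with $\lambda+\varepsilon<1$. Then its overflow exponent is zero in some environment of $\mathcal E(\lambda,\varepsilon)$.*

*Proof.* See Appendix C. ∎

## V. Known $\varepsilon$ and $\lambda$

When both parameters are known, the factor $\varepsilon^{-c_\eta}$ in Theorem 2 can be replaced by a constant. In this section $\lambda\in(0,1)$ is fixed and $\varepsilon\to0$. All estimates are uniform over $\mathcal E(\lambda,\varepsilon)$. Set
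$$\kappa=\varepsilon^{5/4},\qquad\alpha=\lambda+2\kappa,\qquad W=\varepsilon^{-3/2},\qquad n_0=\lceil\varepsilon^{-4}\rceil .$$
The *deficit* of an interval of slots is the sum of $\alpha-S(t)$ over it.

Our policies run a sequence of *trials*. A trial has a rate selection rule and a credit $L\le W$. It proceeds in rounds, and each round restarts the rule.

- A round is *won* when its running deficit drops below $-W$. The next round then begins.
- A round is *lost* when its running deficit exceeds $L$ (in the first round) or $W$ (in later rounds). The trial then *fails*, and a new trial begins.

A *window* is an interval of at most $n_0$ slots. For a window, let $M$ be the sum of $L+1$ over the trials that both start and fail in it.

**Lemma 6.** *Let $\gamma=\Theta(\varepsilon^2)$, and let $c$ be a constant. Suppose a policy of this form does not use the arrivals, and that $\mathbb E[e^{\gamma M}\mid\text{past}]\le c$ at the start of every window. Then $\sup_t\mathbb Ee^{\gamma Q(t)}\le c+o(1)$.*

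*Proof.* See Appendix D. ∎

Fix $\eta\in(0,1/20]$ and use the coordinates (1). Split $[0,U]$ into $\lceil U\eta/\varepsilon\rceil$ blocks of equal length $b=(1-o(1))\varepsilon/\eta$. Let $v_j$ be the maximum of $v$ on block $j$, and define
$$J=\lceil\eta^{-2}\rceil,\qquad\Gamma_j=\frac{9(1-2\eta)^2\varepsilon^2}{8v_j(b+4\varepsilon)} .$$

**Lemma 7.** *For small $\varepsilon$, each block $j$ has a rule with the following property. If $\phi(r^*)$ lies in block $j$, the running deficit of the rule ever exceeds $x$ with probability at most $J^{1/\eta}e^{-\Gamma_jx}$.*

*Proof.* See Appendix E. ∎

The first policy below cycles through the rules of Lemma 7. The second tries constant rates drawn at random.

**Theorem 4.** *Fix $\lambda\in(0,1)$. Each of the following bounds is achieved, throughout $\mathcal E(\lambda,\varepsilon)$, by a policy that knows $\lambda$ and $\varepsilon$.*

1. *For each $\sigma\in(0,9/8)$ there is a constant $c$ such that $\sup_t\mathbb E\exp\{\sigma\varepsilon^2Q(t)/\Psi(\lambda)\}\le c$ for all small $\varepsilon$.*
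2. *$\sup_t\mathbb EQ(t)\le(1+o(1))\Psi(\lambda)/\varepsilon^2$.*

*Proof.* See Appendix F. ∎

## VI. Conclusion

For small slack and small overflow probability, learning a rate from ACK/NACK feedback requires a buffer of $\frac89\Psi(\lambda)\varepsilon^{-2}\log(1/\delta)$ to leading order. The corresponding exponent can be approached without knowing the load or the slack, provided the policy watches its arrivals.

Two questions remain open. We have located the time-average constant only within $[0.325,1]$. We also do not know whether the polynomial prefactor in Theorem 2 can be removed when the parameters are unknown.

## References

[1] M. Wijewardena, K. Asgari, and M. J. Neely, "Bandit-based rate adaptation for a single-server queue," arXiv:2512.12016, 2025.

[2] S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai, "Learning unknown service rates in queues: A multi-armed bandit approach," arXiv:1604.06377.

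[3] T. Stahlbuhk, B. Shrader, and E. Modiano, "Learning algorithms for minimizing queue length regret," arXiv:2005.05206.

[4] D. Freund, T. Lykouris, and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817.

[5] Z. Yang, R. Srikant, and L. Ying, "Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB," arXiv:2209.01126.

[6] J. Lee and C. Kim, "A parameter-free best-of-both-worlds policy for queueing bandits," arXiv:2611.02431, 2026.

[7] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[8] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits: Constant rate and light-tailed distribution," arXiv:2406.06802.

[9] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646.

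[10] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer, "Game-theoretic statistics and safe anytime-valid inference," *Statistical Science*, 2023.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, 1956.

[12] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," *COLT*, 2014.

[13] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, 2019.

[14] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Annals of Statistics*, 1997.

[15] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

## Appendix

### A. Proof of Lemma 1

For part 1, substitute $u=\phi(r)$ to get
$$\int_0^Uv\le\int_\alpha^1\alpha(r-\alpha)\frac{\alpha+\eta^2}{r}\,dr+7\eta\le\Psi(\alpha)+\eta^2+7\eta .$$
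The remaining interval contributes at most $4\eta^2$, and $5\eta^2\le\eta$.

For part 2, let $p=(\alpha+\ell)/\theta$. Then $p\le\min\{1,(\alpha+\eta^2)/s\}$ for all $s\le\theta$, and $\mathbb P\{C\ge r\}\ge p$. Hence
$$g(r)\ge rp=\alpha+\ell-p(\theta-r)\ge\alpha+y .$$

Put $n=\alpha+y$. If $n\le0$, the exponential bound is trivial. Otherwise $S$ stochastically dominates a $\{0,r\}$-valued variable with mean $n$. Since $|y|\le3\eta^2$, that variable has variance
$$n(r-n)=\alpha(r-\alpha)+y(r-n-\alpha)\le\alpha[r-\alpha]_++3\eta^2 .$$
The cumulant generating function of a $[0,1]$-valued variable has third derivative at most $1$ in absolute value. Taylor's theorem gives
$$\log\mathbb Ee^{-aS}\le-an+\tfrac{a^2}2\big(\alpha[r-\alpha]_++3\eta^2+a/3\big).$$
Finally, $3\eta^2+a/3\le\eta$. ∎

### B. Proof of Theorem 3

Let $\mathbb P_0$ and $\mathbb P_p$ be the laws of the observed history, and let $\bar{\mathbb P}=\int\mathbb P_pf(p)\,dp$. Let $D_p(t)$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_p$ on the first $t$ slots. The chain rule and Lemma 5 give $\int D_p(t)f(p)\,dp\le Kt$. By convexity, the relative entropy of $\mathbb P_0$ with respect to $\bar{\mathbb P}$ is also at most $Kt$.

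In any environment, the terms $A(s)-\lambda-S(s)+g(V(s))$ are martingale differences with variance at most $1$. Define
$$\mathcal A_t=\{Q(t+1)>\Delta t-t^{3/5}\}.$$
Chebyshev's inequality gives $\mathbb P_0(\mathcal A_t)\ge1-t^{-1/5}$.

Let $\mathbb P$ be any law with respect to which $\mathbb P_0$ has relative entropy at most $D$. Data processing gives $d(\mathbb P_0(\mathcal A_t)\|\mathbb P(\mathcal A_t))\le D$. The binary entropy of $\mathbb P_0(\mathcal A_t)$ tends to zero, so for large $t$,
$$\log\frac1{\mathbb P(\mathcal A_t)}\le(1+\zeta_t)D+\zeta_t, \tag{7}$$
where $\zeta_t\to0$ is a universal sequence.

*Part 1.* Take $\Delta=\varepsilon/2$. By Fatou's lemma, some $p$ has $\liminf_tD_p(t)/t\le K$. By (7), the overflow exponent in Environment $p$ is at most $K/\Delta$, which is the stated bound.

*Part 2.* Again take $\Delta=\varepsilon/2$. Fix $\xi\in(0,1)$ and let $t=\lfloor(1-\xi)K^{-1}\log(1/\delta)\rfloor$. Then $t=\Omega(\varepsilon^{-3})$ uniformly in $\delta\le1/2$. For small $\varepsilon$, (7) gives $\bar{\mathbb P}(\mathcal A_t)>\delta$, so $\mathbb P_p(\mathcal A_t)>\delta$ for some $p$. Since $t^{3/5}=o(\Delta t)$,
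$$B(\lambda,\varepsilon,\delta)\ge\Delta t-t^{3/5}=(1-\xi-o(1))\frac{8\Psi(\lambda)}{9\varepsilon^2}\log\frac1\delta .$$
Now let $\xi\to0$.

*Part 3.* Let $\rho=8/5$ and $\Delta=(\rho-1)\varepsilon$, so that
$$\frac\varepsilon K=\Big(\frac6{\rho^3}+o(1)\Big)\frac{\Psi(\lambda)}{\varepsilon^2}.$$
Consider any sequence of policies along which $\varepsilon\to0$. Fix $s>0$, $y\in(0,(\rho-1)s)$ and $s'\in((y+s)/\rho,\,s)$. Put $t=\lfloor s/K\rfloor$ and $t'=\lfloor s'/K\rfloor$.

By (7), $\bar{\mathbb P}(\mathcal A_{t'})\ge e^{-s'}-o(1)$. Every Environment $p$ has $g\le\lambda+\varepsilon$. So by Chebyshev's inequality, with $\bar{\mathbb P}$-probability $1-o(1)$,
$$Q(t+1)\ge Q(t'+1)-\varepsilon(t-t')-t^{3/5}.$$
Note that $t^{3/5}=o(\varepsilon/K)$. On both events, therefore, $KQ(t+1)/\varepsilon\ge\rho s'-s-o(1)>y$. Letting $s'$ decrease to $(y+s)/\rho$ gives
$$\liminf\bar{\mathbb P}\big\{KQ(\lfloor s/K\rfloor+1)/\varepsilon>y\big\}\ge e^{-(y+s)/\rho}.$$

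The right side integrates over $y\in(0,(\rho-1)s)$ to $\rho(e^{-s/\rho}-e^{-s})$. Take $s_1=12/5$ and $H=\lfloor s_1/K\rfloor$. Fatou's lemma in $(s,y)$ gives
$$\liminf\frac{\varepsilon^2}{\Psi(\lambda)}\cdot\frac1H\sum_{t=1}^H\bar{\mathbb E}Q(t)\ge\frac6{\rho^2s_1}\Big(\rho\big(1-e^{-s_1/\rho}\big)-1+e^{-s_1}\Big)=0.3258\ldots$$
Some Environment $p$ has a time average at least as large as that of the mixture. ∎

### C. Proof of Proposition 1

Let $m=\lambda/2$, and consider two channels with $C\in\{m,1\}$. Channel $0$ has $\mathbb P\{C=1\}=m/2$, and Channel $1$ has $\mathbb P\{C=1\}=\lambda+\varepsilon$. Let $n(t)$ be the expected number of rates above $m$ used in the first $t$ slots on Channel $0$. This number does not depend on the arrivals.

On Channel $0$ the maximum throughput is $m$, and rates above $m$ have throughput at most $m/2$. Thus at any load $\lambda'<m$,
$$\mathbb EQ(t+1)\ge\tfrac m2n(t)-(m-\lambda')t .$$
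Average over $T\le t<2T$ and use the bounded time average. This gives $\frac m2n(T)\le2(m-\lambda')T+O(1)$. Letting $\lambda'\uparrow m$ shows that $n(T)=o(T)$.

Now take load $\lambda$. The relative entropy between the two histories is $n(t)\,d(m/2\,\|\,\lambda+\varepsilon)=o(t)$. Channel $0$ has $g\le\lambda-\Delta$ with $\Delta=\lambda/2$, so (7) applies. Hence $\mathcal A_t$ has probability $e^{-o(t)}$ on Channel $1$, which has slack $\varepsilon$. ∎

### D. Proof of Lemma 6

Within a round, the running deficit stays in $[-W-1,W+1]$. A won round has deficit below $-W$. It follows that any interval inside one trial has deficit at most $3W+3$, and that a whole failed trial has deficit at most $L+1$. Hence any interval inside a window has deficit at most $M+6W+6$.

By Lindley's formula, $Q(t)\le Q'+Q''$, where
$$Q'=\max_{0\le n<t}\sum_{s=t-n}^{t-1}(A(s)-\lambda-\kappa),\qquad Q''=\max_{0\le n<t}\sum_{s=t-n}^{t-1}(\alpha-S(s)-\kappa).$$
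These variables are independent because the policy does not use the arrivals. Hoeffding's lemma and Ville's inequality give $\mathbb P\{Q'>x\}\le e^{-8\kappa x}$. Since $\gamma=o(\kappa)$, we get $\mathbb Ee^{\gamma Q'}=1+o(1)$.

Cut the past into windows of $n_0$ slots, going backward from $t$, with the earliest one possibly shorter. An interval that ends at $t-1$ and meets $k$ windows has length at least $(k-1)n_0$. Conditioning on the windows in turn gives
$$\mathbb Ee^{\gamma Q''}\le\sum_{k\ge1}\big(c\,e^{\gamma(6W+6)}\big)^ke^{-\gamma\kappa n_0(k-1)}=c+o(1),$$
because $\gamma W\to0$ and $\gamma\kappa n_0\to\infty$. ∎

### E. Proof of Lemma 7

Place $J$ points $u_h$ in the block at spacing $b/J\le\eta\varepsilon$, starting at its left end. Let $\ell=(1-2\eta)\varepsilon$ and $\beta_h=u_h-\ell$.

The rule gives each point a weight, initially $1$. In each slot, let $\pi$ be the normalized weights. Apply Lemma 2 to the block, translated to $[0,b]$, with the constant function $\omega=\Gamma_jv_j$. Its hypothesis holds because $\ell^2>\frac89\Gamma_jv_j(b+4\ell)$. Send at rate $\phi^{-1}(u)$ and put $a_h=w_h/v_j$. Then multiply weight $h$ by $e^{-\eta Z_h}$, where
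$$Z_h=a_h(\alpha+u-\beta_h-S)-\tfrac{a_h^2}2(v_j-6\eta).$$

By (2),
$$\sum_h\pi_hZ_h\ge\Gamma_j(\alpha-S)+3\eta\sum_h\pi_ha_h^2 .$$
For small $\varepsilon$ we have $a_h\le\eta$ and $Z_h^2\le3a_h^2$. Therefore
$$\sum_h\pi_he^{-\eta Z_h}\le\sum_h\pi_h(1-\eta Z_h+\eta^2Z_h^2)\le e^{-\eta\Gamma_j(\alpha-S)}.$$
When the running deficit is $Y$, the total weight is thus at most $Je^{-\eta\Gamma_jY}$. So every $h$ has accumulated evidence
$$\sum Z_h\ge\Gamma_jY-\eta^{-1}\log J .$$

Suppose $\phi(r^*)$ lies in the block, and let $u_h$ be the largest point with $u_h\le\phi(r^*)$. Lemma 1(2) gives
$$g(\phi^{-1}(u_h))\ge\alpha+\varepsilon-2\kappa-\eta\varepsilon\ge\alpha+\ell .$$
A second application of Lemma 1(2) shows that $\exp\{\sum Z_h\}$ is a supermartingale. Ville's inequality completes the proof. ∎

### F. Proof of Theorem 4

*Part 1.* Let $\Lambda=\eta^{-2}\log(4J)$. Run trials on the blocks in cyclic order. Block $j$ uses the rule of Lemma 7 and the credit $L_j=\Lambda/\Gamma_j$. Since $\Gamma_j=\Theta_\eta(\varepsilon)$, we have $L_j\le W$ for small $\varepsilon$.

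Set $\gamma=(1-\eta)/\sum_j\Gamma_j^{-1}$. Monotonicity of $v$ gives $7\eta U\le b\sum_jv_j\le\int_0^Uv+b$. By Lemma 1(1), $\gamma=\Theta(\varepsilon^2)$ and
$$\gamma\ge(1-o(1))\,\frac{(1-\eta)(1-2\eta)^2}{1+4\eta}\cdot\frac{9\varepsilon^2}{8(\Psi(\lambda)+8\eta)} .$$
Choose $\eta$ so small that $\gamma\ge\sigma\varepsilon^2/\Psi(\lambda)$ for all small $\varepsilon$.

Let block $j^*$ contain $\phi(r^*)$. A window contains at most $n_0$ rounds. By Lemma 7, a new trial on block $j^*$ fails within the window with conditional probability at most
$$J^{1/\eta}\big(e^{-\Lambda}+n_0e^{-\Gamma_{j^*}W}\big)\le\tfrac13e^{-(1-\eta)\Lambda}.$$

If exactly $k$ trials on block $j^*$ start and fail in the window, then at most $k+1$ do so on any block. There are $O(1/\varepsilon)$ blocks, so
$$\gamma M\le(k+1)\,\gamma\sum_j(L_j+1)\le(k+1)\big((1-\eta)\Lambda+\log2\big).$$
It follows that
$$\mathbb E[e^{\gamma M}\mid\text{past}]\le2e^{\Lambda}\sum_{k\ge0}(2/3)^k=6e^\Lambda .$$
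Lemma 6 gives the claim.

*Part 2.* Now use (1) with $\eta=\varepsilon^{1/3}$. For each trial, draw $u\in[0,U]$ independently with density proportional to $v$. Use the constant rate $\phi^{-1}(u)$ and the credit $L=\varepsilon^{-1/2}$.

Let $\ell=\varepsilon-2\kappa$, and consider the points $u=\phi(r^*)-\ell+y$ with $y\in[\kappa,\ell]$. They lie in $[0,U]$, since $\phi(r^*)\ge\alpha>\ell$. Put $a=2y/v(u)$, so that $\kappa\le a\le\varepsilon^{2/3}$. Lemma 1(2) gives $\mathbb Ee^{a(\alpha-S)}\le1$. By Ville's inequality, the trial survives the window with probability at least
$$1-e^{-aL}-n_0e^{-aW}=(1-o(1))\,aL .$$

When we average over $u$, the factor $v(u)$ cancels. By Lemma 1(1), each new trial survives the window with conditional probability at least
$$q=(1-o(1))\frac{L\int_\kappa^\ell2y\,dy}{\Psi(\alpha)+8\eta}=(1-o(1))\frac{L\varepsilon^2}{\Psi(\lambda)} .$$

Thus $M/(L+1)$ is dominated by a geometric variable on $\{0,1,\dots\}$ with success probability $q$. For fixed $\sigma\in(0,1)$ and $\gamma=\sigma\varepsilon^2/\Psi(\lambda)$,
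$$\mathbb E[e^{\gamma M}\mid\text{past}]\le\frac q{1-(1-q)e^{\gamma(L+1)}}\longrightarrow\frac1{1-\sigma}.$$
Lemma 6 and Jensen's inequality give
$$\limsup_{\varepsilon\to0}\ \frac{\varepsilon^2}{\Psi(\lambda)}\sup_t\mathbb EQ(t)\le\frac1\sigma\log\frac1{1-\sigma}.$$
The policy does not depend on $\sigma$, and the right side tends to $1$ as $\sigma\to0$. ∎
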